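\documentclass[reqno,11pt]{amsart}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How large can Kendall's tau be for nonsynchronous returns?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The returns of two stocks are measured over time intervals that overlap only in part. For Pearson's correlation the resulting loss is a known factor that depends on the trading times alone. We ask what the trading times imply for Kendall's tau, and study its supremum over all bivariate L\'evy log-prices. When the overlap is at least half of the union of the two intervals, the supremum is exactly their Jaccard index, the overlap divided by the union. The threshold one half cannot be lowered. When the overlap is small, the supremum follows the arcsine formula and is attained by Brownian motion. The larger of these two values is always within $0.036$ of the supremum, and within $0.005$ for intervals of equal length. For symmetric returns and Poisson trading at equal rates, the supremum of Kendall's tau of the paired data lies between $0.473$ and $0.483$.
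\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Copula models for asset returns are often calibrated through Kendall's tau, which needs no moments and does not depend on the margins. With intraday data there is an obstacle. Different stocks trade at different instants, so the two returns that are treated as a pair refer to different periods. Part of each return is then unrelated to the other, and the measured dependence is too weak. This is one cause of the effect found by \citet{epps}.

For covariances the problem is well understood. \citet{hy} gave an estimator that avoids synchronization, and \citet{bhls} worked with refresh times. For nonsynchronously observed L\'evy processes, \citet{bv} estimated the dependence between jumps and \citet{ou} studied quasi-likelihood estimation. \citet{cs} paired the trades while keeping their time stamps. They showed that the correlation of paired returns is the true correlation divided by a factor $\gamma$, which is determined by the arrival times. For Kendall's tau they discussed underestimation when one interval is nested in the other. Their simulations indicated that a multiplicative correction is not adequate, and they fitted a correction curve for each copula family.

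This suggests a question. The arrival times may not determine the loss in Kendall's tau, but they should limit how much of it can survive. What is that limit, and which price processes reach it?

One bound is available from the theory of maximal correlation. Let $\rho$ be the length of the overlap divided by the geometric mean of the two lengths, which is $1/\gamma$ for fixed intervals. The inequality of \citet{dks} and \citet{yu} for overlapping sums gives $|\tau|\le\rho$; see \citet{cc} for its vector form. It is sharp for Pearson's correlation. For Kendall's tau, the formula for elliptical laws suggests $\frac2\pi\arcsin\rho$ instead.

We show that this second guess is exactly right for small overlaps and wrong for large ones. Once the overlap is half of the union, the limit is the Jaccard index of the intervals. It is approached by processes whose returns are decided by a single jump. Both results hold for staggered as well as nested intervals, and they need no assumption on the copula, the margins or the moments.

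The nested case has relatives in the analysis of Boolean functions. After conditioning on the unsigned jumps, it concerns the prediction of a weighted majority from a random subset of the votes. The nested case of Theorem \ref{th:jaccard} is thus essentially the theorem of \citet{ow} that dictators are optimal when each vote is revealed with probability at least one half. For small probabilities see \citet{peres} and \citet{kkm}. With staggered intervals each return contains jumps that the other does not see, and that case is our main concern. Triangle inequalities were applied to Gaussian noise stability by \citet{ko}. The example that attains the Jaccard index in the limit is known in similarity hashing \citep{broder,li}. Lemma \ref{lem:gauss} is an analogue, for L\'evy processes, of the inequality of \citet{borell}.

Section \ref{sec:large} treats large overlaps, Section \ref{sec:small} the other overlaps, and Section \ref{sec:poisson} Poisson arrivals. Section \ref{sec:concl} states what is left open. The proofs are collected in Appendix \ref{app}.

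\section{The ceiling for large overlaps}\label{sec:large}

\subsection{Paired returns}
Let $X_t$ and $Y_t$ be the log-prices of two stocks. Until Section \ref{sec:poisson} we make a single assumption.

$\mathcal A_1$: $(X,Y)$ is a bivariate L\'evy process.

Let $R^1$ be the increment of $X$ over an interval $I_1$, and $R^2$ the increment of $Y$ over an interval $I_2$. Put
\[
a=|I_1\setminus I_2|,\qquad b=|I_1\cap I_2|>0,\qquad c=|I_2\setminus I_1|.
\]
The intervals are \emph{nested} if $ac=0$, and \emph{staggered} otherwise. In the classification of \citet{cs} these are configurations 1 and 4, and configurations 2 and 3, respectively. With $(\tilde R^1,\tilde R^2)$ an independent copy of $(R^1,R^2)$ and $\sign0=0$, Kendall's tau is
\[
\tau=E\big[\sign(R^1-\tilde R^1)\sign(R^2-\tilde R^2)\big].
\]

\begin{defn}
The ceiling $K=K(a,b,c)$ is the supremum of $|\tau|$ over all processes satisfying $\mathcal A_1$.
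\end{defn}

Replacing $Y$ by $-Y$ shows that $K$ is also the supremum of $\tau$. We shall compare it with
\[
J=\frac{b}{a+b+c}\qquad\text{and}\qquad G(\rho)=\frac2\pi\arcsin\rho,\quad\text{where}\quad\rho=\frac{b}{\sqrt{(a+b)(b+c)}}.
\]

\begin{lem}\label{lem:lower}
$K\ge\max\{J,G(\rho)\}$.
\end{lem}

Both examples have $X=Y$. Brownian motion gives $G(\rho)$, and symmetric $\alpha$-stable processes give $J$ in the limit $\alpha\to0$. Deleting the jumps above a high level changes $\tau$ by as little as we please. Hence $K$ is unchanged if all moments are required to be finite.

\subsection{Reflecting part of a return}
The difference of two independent copies of a L\'evy process is a symmetric L\'evy process. We may therefore reverse the sign of a piece of its increment without changing the law. The following function records the effect of reversing one piece and resampling another.

\begin{defn}\label{def:S}
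Let $\xi$ be a real symmetric L\'evy process, let $t>0$ and let $|s|\le r\le1$. Let $P,Q,U,V$ be independent increments of $\xi$ with durations $t(r+s)/2$, $t(r-s)/2$, $t(1-r)$ and $t(1-r)$. Set
\[
S(r,s)=E\big[\sign(P+Q+U)\sign(P-Q+V)\big],\qquad S(r)=S(r,r).
\]
\end{defn}

Thus $r$ is the shared fraction of time, and $s$ is the same fraction counted with signs. We write $S_X$ for this function when $\xi=X-\tilde X$ and $t=a+b$, and $S_Y$ when $\xi=Y-\tilde Y$ and $t=b+c$.

\begin{lem}\label{lem:series}
There are numbers $v_{jk}\ge0$, with sum at most $1$, such that
\begin{equation}\label{eq:series}
S(r,s)=\sum_{j\ge0}\ \sum_{k\text{ odd}}v_{jk}\,r^js^k .
\end{equation}
Moreover,
\begin{equation}\label{eq:cs}
|\tau|\le\sqrt{S_X(\rho)\,S_Y(\rho)}.
\end{equation}
\end{lem}

In particular $S(r)=\sum_{n\ge1}w_nr^n$ with $w_n\ge0$ and $\sum w_n\le1$, which recovers $|\tau|\le\rho$. To improve on this we use the fact that signs are bounded, through the triangle inequality
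\begin{equation}\label{eq:tri}
xy+yz\le1+xz\qquad(x,y,z\in[-1,1]).
\end{equation}
We choose three returns so that both products on the left have the expectation that we want to bound. The product on the right involves a reflection, and \eqref{eq:series} controls it.

\begin{lem}\label{lem:equal}
$S(1/2)\le1/3$, and $S(r)\le r/(2-r)$ for $2/3\le r\le1$.
\end{lem}

\subsection{The Jaccard bound}
A second use of \eqref{eq:tri} passes from one process and equal lengths to two processes and arbitrary lengths.

\begin{thm}\label{th:jaccard}
If $J\ge1/2$, then
\[
K=J=\frac{|I_1\cap I_2|}{|I_1\cup I_2|}.
\]
If $J<1/2$, then $K\le1/2$, and $K>J$ whenever the intervals are nested.
\end{thm}

The last statement shows that the threshold $1/2$ is the best possible. Table \ref{tab} compares the ceiling with the two values discussed in the introduction.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
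\hline
Overlapping fraction of each interval & $2/3$ & $3/4$ & $9/10$\\
\hline
Brownian value $G(\rho)$ & 0.465 & 0.540 & 0.713\\
Ceiling $K$ & 0.500 & 0.600 & 0.818\\
Maximal correlation bound $\rho$ & 0.667 & 0.750 & 0.900\\
\hline
\end{tabular}
\medskip
\caption{Two intervals of equal length, for which $J=\rho/(2-\rho)$.}\label{tab}
\end{table}

Unlike the maximal correlation inequality, the underlying bound on the correlation of signs does not extend to all symmetric random walks. For the simple random walk, the signs of the positions at times $3$ and $5$ have correlation $5/8$, whereas $J=3/5$.

\section{Extension to small overlaps}\label{sec:small}

\subsection{The Brownian regime}
For small $r$ the function $S(r)$ is governed by its first coefficient $w_1$, and Brownian motion maximizes this coefficient. That alone gives the ceiling only up to $O(\rho^2)$. To get it exactly, we show that a process which nearly maximizes $w_1$ cannot recover its loss through the later coefficients.

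\begin{lem}\label{lem:gauss}
We always have $w_1\le2/\pi$. There is an absolute constant $\rho_0>0$ such that $S(\rho)\le G(\rho)$ for $0\le\rho\le\rho_0$, for every $\xi$ and every $t$.
\end{lem}

\begin{thm}\label{th:gauss}
If $\rho\le\rho_0$ or $\rho=1/2$, then $K=\frac2\pi\arcsin\rho$. The supremum is attained when $X=Y$ is a Brownian motion.
\end{thm}

\subsection{Intermediate overlaps}
Between the two regimes we do not determine $K$ exactly. The lower bound of Lemma \ref{lem:lower} is nevertheless close to it.

\begin{thm}\label{th:between}
The difference $K-\max\{J,G(\rho)\}$ is less than $0.003$ if $\rho\le1/2$, less than $0.005$ if $|I_1|=|I_2|$, and less than $0.036$ in all cases.
\end{thm}

\section{Poisson arrivals}\label{sec:poisson}

We now let the intervals be produced by the pairing algorithm of \citet{cs}, which selects the same prices as refresh time sampling. After each pair, one waits until both stocks have traded again and pairs their latest prices. Returns are differences between consecutive pairs. We add two assumptions.

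$\mathcal A_2$: The arrival times are Poisson processes with rates $\lambda_1$ and $\lambda_2$, independent of each other and of $(X,Y)$.

$\mathcal A_3$: $(X,Y)$ and $(-X,-Y)$ have the same law.

Some condition like $\mathcal A_3$ is needed, because two paired returns now have different durations. A large common drift would make them concordant through the durations alone.

Let $K_{\rm pair}$ be the supremum, under $\mathcal A_1$--$\mathcal A_3$ and for given rates, of the absolute value of Kendall's tau of a paired return. Put $p=\lambda_1/(\lambda_1+\lambda_2)$ and $q=1-p$.

\begin{thm}\label{th:poisson}
Let $N$ and $N'$ be independent, with $P(N=k)=P(N'=k)=p^kq+q^kp$ for $k\ge1$. Then
\[
0\le K_{\rm pair}-E\Big[\frac{N+N'}{N+N'+4}\Big]\le0.55\,p^2q^2 .
\]
If $\lambda_1=\lambda_2$, then
\[
0.473<320\log2-\tfrac{664}{3}\le K_{\rm pair}<0.483 .
\]
\end{thm}

For comparison, Pearson's correlation of the paired returns can reach $2/3$ when the rates are equal. A value of Kendall's tau above $0.483$ cannot be explained by any choice of copula or margins. It contradicts $\mathcal A_1$--$\mathcal A_3$ themselves.

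\section{Conclusion and future directions}\label{sec:concl}

The trading times put a limit on Kendall's tau that holds for every L\'evy model. For large overlaps it is the Jaccard index and the extremal processes are dominated by jumps. For small overlaps it is the arcsine value and Brownian motion is extremal.

The identity $K=\max\{J,G(\rho)\}$ has been proved when $J\ge1/2$, when $\rho=1/2$ and when $\rho\le\rho_0$. We have not computed $\rho_0$, and we do not know whether the identity holds in the remaining cases. For intervals of equal length it would mean that the extremal process changes exactly at half overlap. The exact value of $K_{\rm pair}$ is also open.

\appendix
\section{Proofs}\label{app}

The process $(X-\tilde X,Y-\tilde Y)$ is a symmetric bivariate L\'evy process. If $A,B,C$ are independent increments of it with durations $a,b,c$, and superscripts denote coordinates, then
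\begin{equation}\label{eq:tau}
\tau=E\big[\sign(B^1+A^1)\sign(B^2+C^2)\big].
\end{equation}
Every symmetric bivariate L\'evy process arises in this way, as the difference of two copies of itself run at half speed.

\subsection{Proof of Lemma \ref{lem:lower}}
Take $X=Y$. For Brownian motion the two sums in \eqref{eq:tau} are centred and jointly normal with correlation $\rho$. Sheppard's formula gives $\tau=G(\rho)$.

Now let $\xi=X-\tilde X$ satisfy $Ee^{iu\xi_t}=e^{-t|u|^\alpha}$, and drop the superscripts. By symmetry and continuity, $E\sign(x+A)=\sign(x)P(|A|<|x|)$, and the same holds for $C$. Conditioning on $B$ gives
\[
\tau=P(|B|>|A|,\ |B|>|C|).
\]
For $x>0$, the characteristic function of $x^{1/\alpha}\xi_t$ is $e^{-tx|u|^\alpha}$, which tends to $e^{-tx}$ for $u\ne0$ as $\alpha\to0$. By Fourier inversion, $E\phi(x^{1/\alpha}\xi_t)\to e^{-tx}\phi(0)$ for every smooth compactly supported $\phi$. Placing the indicator of $[-1,1]$ between two such functions with $\phi(0)=1$, we get $P(|\xi_t|^{-\alpha}\ge x)\to e^{-tx}$.

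Thus $|A|^{-\alpha},|B|^{-\alpha},|C|^{-\alpha}$ converge in law to independent exponential variables with rates $a,b,c$, where a variable of duration zero is omitted. The one with rate $b$ is the smallest with probability $J$. Hence $\tau\to J$. \qed

\subsection{Proof of Lemma \ref{lem:series}}\label{app:fock}
Let $\xi$ be a symmetric L\'evy process in $\mathbb R^d$ with Gaussian covariance $\Sigma$ and L\'evy measure $\nu$. Then $Ee^{iu\cdot\xi_t}=e^{-t\Psi(u)}$, where
\[
\Psi(u)=\tfrac12u\cdot\Sigma u+\int(1-\cos u\cdot x)\,\nu(dx).
\]
On $\mathfrak h=\mathbb C^d\oplus L^2(\nu)$ define the self-adjoint involution $R(y,\phi)=(-y,\phi(-\,\cdot))$. The vectors $e_u=(i\Sigma^{1/2}u,\ e^{iu\cdot x}-1)$ satisfy
\[
Re_u=e_{-u},\qquad \ip{e_u}{e_v}=\Psi(u)+\Psi(v)-\Psi(u-v).
\]
In the symmetric Fock space over $\mathfrak h$, put $\Exp(\phi)=\bigoplus_n\phi^{\otimes n}/\sqrt{n!}$. Then $\ip{\Exp\phi}{\Exp\phi'}=e^{\ip{\phi}{\phi'}}$. For a contraction $L$ of $\mathfrak h$, put $\Gamma(L)=\bigoplus_nL^{\otimes n}$.

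The map that sends the function $x\mapsto e^{iu\cdot x}$ to $e^{-t\Psi(u)}\Exp(\sqrt t\,e_u)$ preserves the inner products of $L^2(\text{law of }\xi_t)$. Trigonometric polynomials are dense in that space, so the map extends to an isometry $W_t$. It carries $f(-\,\cdot)$ to $\Gamma(R)W_tf$.

Let $P,Q,U,V$ be independent increments of $\xi$ with durations $t_+$, $t_-$, $t_1-t_+-t_-$ and $t_2-t_+-t_-$. Then
\begin{equation}\label{eq:fock}
E\big[f(P+Q+U)\,\overline{g(P-Q+V)}\big]
=\Big\langle\Gamma\Big(\frac{t_++t_-R}{\sqrt{t_1t_2}}\Big)W_{t_1}f,\ W_{t_2}g\Big\rangle .
\end{equation}
Indeed, both sides are bounded sesquilinear forms. For $f=e^{iu\cdot x}$ and $g=e^{iv\cdot x}$ both are equal to
\[
\exp\big\{-t_1\Psi(u)-t_2\Psi(v)+t_+\ip{e_u}{e_v}+t_-\ip{e_{-u}}{e_v}\big\}.
\]

Let $\mathfrak h_\pm$ be the eigenspaces of $R$. The Fock space is the orthogonal sum, over $(j,k)$, of the spaces of symmetric tensors with $j$ factors from $\mathfrak h_+$ and $k$ from $\mathfrak h_-$. Take $d=1$, and let $v_{jk}$ be the squared norm of the $(j,k)$ component of $W_t\sign$. These numbers add up to $P(\xi_t\ne0)\le1$. They vanish for even $k$, because $\sign$ is odd and $\Gamma(R)$ acts as $(-1)^k$. With the durations of Definition \ref{def:S}, the operator in \eqref{eq:fock} acts as $r^js^k$. This proves \eqref{eq:series}.

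Next take $\xi=(X-\tilde X,Y-\tilde Y)$, and let $f$ and $g$ be the signs of the two coordinates. By \eqref{eq:tau} and \eqref{eq:fock} with $t_-=0$,
\[
\tau=\ip{\Gamma(\rho)W_{a+b}f}{W_{b+c}g},\qquad S_X(\rho)=\ip{\Gamma(\rho)W_{a+b}f}{W_{a+b}f},
\]
and similarly for $S_Y(\rho)$. Since $\Gamma(\rho)$ is a positive operator, \eqref{eq:cs} is the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Lemma \ref{lem:equal}}
Inequality \eqref{eq:tri} is affine in each variable and holds at the vertices of the cube. Since only odd $k$ occur in \eqref{eq:series}, we also have
\begin{equation}\label{eq:odd}
S(r,-s)=-S(r,s),\qquad 0\le S(r,s)\le\frac sr\,S(r)\qquad(0\le s\le r,\ r>0).
\end{equation}
Let $r\ge1/2$. Take independent increments $P,H_1,H_2,H_3$ of $\xi$, where $P$ has duration $t(2r-1)$ and each $H_i$ has duration $t(1-r)$. Apply \eqref{eq:tri} to
\[
x=\sign(P+H_2+H_3),\quad y=\sign(P+H_1+H_3),\quad z=\sign(P+H_1-H_2).
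\]
The sums in $x$ and $y$ share $P+H_3$, and those in $y$ and $z$ share $P+H_1$. As $H_2$ is symmetric, $E[xy]=E[yz]=S(r)$. The sums in $x$ and $z$ share $P$ with the same sign and $H_2$ with opposite signs, so $E[xz]=S(r,3r-2)$. Therefore
\[
2S(r)\le1+S(r,3r-2).
\]
For $r=1/2$ the last term is $-S(1/2)$, and $S(1/2)\le1/3$ follows. For $r\ge2/3$ it is at most $(3-2/r)S(r)$ by \eqref{eq:odd}. This gives $(2/r-1)S(r)\le1$. \qed

\subsection{Proof of Theorem \ref{th:jaccard}}
Exchanging the stocks if necessary, assume $c\le a$. If $b<c$, then $J<1/2$ and $\rho<1/2$. In that case $|\tau|\le1/3$ by \eqref{eq:cs}, Lemma \ref{lem:equal} and the monotonicity of $S$.

Suppose $b\ge c$. Take independent increments $P,A,C_1,C_2$ of $(X-\tilde X,Y-\tilde Y)$ with durations $b-c,\ a,\ c,\ c$. Apply \eqref{eq:tri} to
\[
x=\sign(P^1+C_1^1+A^1),\quad y=\sign(P^2+C_1^2+C_2^2),\quad z=\sign(P^1+C_2^1-A^1).
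\]
Formula \eqref{eq:tau} with $B=P+C_1$ gives $E[xy]=\tau$. With $B=P+C_2$ and $-A$ in place of $A$, it gives $E[yz]=\tau$. Hence
\[
2\tau\le1+S_X(r,s),\qquad r=\frac{a+b-c}{a+b},\qquad s=\frac{b-c-a}{a+b}.
\]
If $J<1/2$, then $s<0$, and \eqref{eq:odd} gives $\tau\le1/2$.

If $J\ge1/2$, then $b\ge a+c$. Thus $s\ge0$ and $a+b\ge3c$, so that $r\ge2/3$. By \eqref{eq:odd} and Lemma \ref{lem:equal},
\[
S_X(r,s)\le\frac sr\cdot\frac r{2-r}=\frac{b-a-c}{a+b+c}=2J-1 .
\]
So $\tau\le J$, and Lemma \ref{lem:lower} gives $K=J$.

For nested intervals $\rho=\sqrt J$. The function $J\mapsto G(\sqrt J)$ is strictly concave on $[0,1/2]$ and equals $J$ at both ends. Hence $K\ge G(\sqrt J)>J$ for $0<J<1/2$. \qed

\subsection{Proof of Lemma \ref{lem:gauss}}
Rescale time so that $t=1$. In this proof $C$ and $c_*$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are absolute, and $\rho$ is smaller than a suitable absolute constant.

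We use the chaos expansion \citep{ito,lp} with respect to the Brownian motion $\beta$ and the compensated jump measure $\tilde N$ that drive $\xi$. Let $(\mathcal F_t)$ be their filtration. The expansion identifies the Fock space of Section \ref{app:fock} with the sums $H=\sum_nH_n$ of multiple integrals over $[0,1]$ whose kernels do not depend on time. Under this identification $W_1f=f(\xi_1)$. We need the following standard facts.
\begin{enumerate}
\item[(i)] $E\big|E[H\mid\mathcal F_{1/2}]\big|^2=\sum_n2^{-n}\|H_n\|^2$.
\item[(ii)] For bounded $f$, the jump part of the first kernel of $f(\xi_1)$ is $x\mapsto Ef(\xi_1+x)-Ef(\xi_1)$.
\item[(iii)] Let $\zeta=(y,z)\in\mathfrak h$ be real, with $z$ odd. Then $Z_t=y\beta_t+\int_0^t\!\int z\,d\tilde N$ is a symmetric L\'evy process with exponent $\psi(u)=\frac12y^2u^2+\int(1-\cos uz)\,d\nu$, and
\[
e^{iuZ_1}=e^{-\psi(u)}\Exp(\phi_u),\qquad\phi_u=(iuy,\ e^{iuz}-1).
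\]
\end{enumerate}

\emph{Step 1. The first coefficient.}
Let $F=\sign\xi_1$, so that $w_n=\|F_n\|^2$. Put $\mu=\sqrt{2/\pi}$. If $w_1<1/4$, then $S(\rho)\le\rho/4+\rho^2\le\mu^2\rho\le G(\rho)$, and both claims hold. Assume $w_1\ge1/4$.

Write $F_1=\sqrt{w_1}\,Z$. The kernel of $F_1$ is real and lies in $\mathfrak h_-$, so $Z=Z_1$ is as in (iii), with $\|\zeta\|=1$. By (ii), $|z|\le2$. Define
\begin{gather*}
D=F-\sign Z,\qquad \eta=E|DZ|,\\
\kappa_0=\int z^4\,d\nu,\qquad\kappa_1=E\big[|D|\min(|Z|,1)\big],\qquad\kappa=\kappa_0+\kappa_1.
\end{gather*}
Since $DZ\le0$, we have $\sqrt{w_1}=E[FZ]=E|Z|-\eta$. Also
\[
\mu-E|Z|=\frac2\pi\int_0^\infty\frac{e^{-\psi(u)}-e^{-u^2/2}}{u^2}\,du\ge c_*\kappa_0 .
\]
Here we used $\psi(u)\le u^2/2$ for all $u$, and $u^2/2-\psi(u)\ge\kappa_0u^4/30$ for $|u|\le1$. The latter holds because $|z|\le2$. Thus
\begin{equation}\label{eq:root}
\sqrt{w_1}\le\mu-c_*\kappa_0-\eta ,
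\end{equation}
which proves $w_1\le2/\pi$.

As $\eta\ge\kappa_1$, it follows that $S(\rho)\le\rho(\mu^2-c_*\kappa)+\rho^2$. This is at most $G(\rho)$ unless $\kappa\le C\rho$. If $\kappa=0$, then $Z=\pm\beta_1$ and $F=\sign Z$, so $S=G$. We may therefore assume
\[
0<\kappa\le C\rho\le1 .
\]
Now $EZ^4=3+\kappa_0\le4$ and $|D|\le2$. H\"older's inequality on the event $\{|Z|>1\}$ gives $\eta\le\kappa_1+C\kappa_1^{3/4}\le C\kappa^{3/4}$. Squaring \eqref{eq:root}, we obtain
\begin{equation}\label{eq:w1}
w_1\le\mu^2-c_*\kappa_0-2\mu\eta+C\kappa^{3/2}.
\end{equation}

\emph{Step 2. Smoothing the sign.}
Taylor's formula and the oddness of $z$ give
\begin{equation}\label{eq:taylor}
\begin{gathered}
0\le\tfrac12u^2-\psi(u)\le\tfrac1{24}\kappa u^4,\qquad\|\phi_u\|\le|u|,\qquad\|\phi_u-iu\zeta\|\le\tfrac12\sqrt\kappa\,u^2,\\
|\ip{\phi_u}{\phi_v}-uv|\le\kappa\,|uv|\,(u^2+v^2).
\end{gathered}
\end{equation}
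For the last bound, note that
\[
\ip{\phi_u}{\phi_v}=uvy^2+\int\big\{\sin uz\,\sin vz+(1-\cos uz)(1-\cos vz)\big\}\,d\nu .
\]
Put $\delta=\sqrt\kappa$. Then $\psi(u)\ge u^2/4$ for $|u|\le1/\delta$. The inequality of \citet{esseen} states that $\sup_xP(|V-x|\le\delta)\le C\delta\int_{|u|\le1/\delta}|Ee^{iuV}|\,du$ for any random variable $V$. Hence
\begin{equation}\label{eq:conc}
\sup_xP(|Z_t-x|\le\delta)\le C\delta\qquad(t=\tfrac12,\,1).
\end{equation}
Fix a smooth even $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Set
\[
h(x)=\frac1{\pi i}\int(e^{iux}-1)\,\chi(\delta u)\,\frac{du}u,\qquad m(u)=\chi(\delta u)e^{-\psi(u)}.
\]
The function $h$ is the convolution of $\sign$ with a fixed real Schwartz kernel of integral one, rescaled by $\delta$. So $|h(x)-\sign x|\le C(1+|x|/\delta)^{-5}$. Summing over intervals of length $\delta$ and using \eqref{eq:conc}, we get
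\begin{equation}\label{eq:h}
E\big[|h(Z)-\sign Z|\,(|Z|+|Z|^3)\big]\le C\kappa .
\end{equation}
From \eqref{eq:taylor} and $1-\chi(\delta u)\le4\kappa u^2$ we get
\begin{equation}\label{eq:m}
0\le m(u)\le e^{-u^2/4},\qquad|m(u)-e^{-u^2/2}|\le C\kappa(1+u^4)e^{-u^2/4}.
\end{equation}
Let $\Delta=F-h(Z)$, and let $T$ be the operator $TH=\sum_{n\ge2}\rho^nH_n$. Then
\begin{equation}\label{eq:split}
S(\rho)=\rho w_1+\ip{T\Delta}{\Delta}+\ip{Th(Z)}{h(Z)}+2\ip{Th(Z)}{\Delta}.
\end{equation}
Write $\Exp_2$ for $\Exp$ without its components of orders $0$ and $1$. The integral defining $h(Z)$ converges absolutely in $L^2$, so (iii) yields
\begin{equation}\label{eq:Th}
Th(Z)=\frac1{\pi i}\int m(u)\Exp_2(\rho\phi_u)\,\frac{du}u .
\end{equation}
We estimate the last three terms of \eqref{eq:split} in turn.

\emph{Step 3. The remainder.}
We have $|\Delta|\le C$. Let $M=E[\,|\Delta|\min(|Z|,1)\mid\mathcal F_{1/2}]$. Then $M\le C$, and $EM\le C\kappa$ by \eqref{eq:h}. The increment $Z-Z_{1/2}$ is independent of $\mathcal F_{1/2}$ and satisfies \eqref{eq:conc}. For an $\mathcal F_{1/2}$-measurable $\theta\in(0,1]$, splitting at $|Z|=\theta$ therefore gives
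\[
E[\,|\Delta|\mid\mathcal F_{1/2}]\le C(\theta+\delta)+M/\theta .
\]
With $\theta=\min(1,\delta+\sqrt M)$ the right side is at most $C(\delta+\sqrt M)$. By (i),
\begin{equation}\label{eq:Delta}
\|\Delta_n\|^2\le C2^n\kappa\quad\text{for all }n,\qquad\text{and so}\qquad\ip{T\Delta}{\Delta}\le C\rho^2\kappa .
\end{equation}

\emph{Step 4. The smooth part.}
Let $\ell(x)=e^x-1-x$. By \eqref{eq:Th},
\[
\ip{Th(Z)}{h(Z)}=\frac1{\pi^2}\iint m(u)m(v)\,\ell\big(\rho\ip{\phi_u}{\phi_v}\big)\,\frac{du\,dv}{uv}.
\]
Replace $\ip{\phi_u}{\phi_v}$ by $uv$, and then $m(u)m(v)$ by $e^{-(u^2+v^2)/2}$. We have $|\ell(x)|\le x^2e^{|x|}$ and $|\ell'(x)|\le|x|e^{|x|}$. By \eqref{eq:taylor} and \eqref{eq:m}, the integrand changes by at most $\rho^2\kappa$ times a fixed polynomial times $e^{\rho|uv|-(u^2+v^2)/4}$. The new integral vanishes at $\rho=0$, and its derivative in $\rho$ is
\[
\frac1{\pi^2}\iint e^{-(u^2+v^2)/2}(e^{\rho uv}-1)\,du\,dv=\frac2\pi\Big(\frac1{\sqrt{1-\rho^2}}-1\Big).
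\]
Hence
\begin{equation}\label{eq:smooth}
\ip{Th(Z)}{h(Z)}=G(\rho)-\mu^2\rho+O(\rho^2\kappa).
\end{equation}

\emph{Step 5. The cross term.}
By \eqref{eq:taylor}, the vectors $\rho\phi_u$ and $\phi_{\rho u}$ have norms at most $\rho|u|$, and their distance is at most $\rho\sqrt\kappa\,u^2$. The $n$th components of their exponentials thus differ in norm by at most $n(\rho|u|)^{n-1}\rho\sqrt\kappa\,u^2/\sqrt{n!}$. Using \eqref{eq:Delta} and summing over $n\ge2$, we find
\[
\big|\ip{\Exp_2(\rho\phi_u)-\Exp_2(\phi_{\rho u})}{\Delta}\big|\le C\rho^2\kappa\,|u|^3e^{C\rho^2u^2}.
\]
By (iii), $\Exp_2(\phi_{\rho u})$ differs from $e^{\psi(\rho u)}e^{i\rho uZ}-1-i\rho uZ$ by the first-order integral of $\phi_{\rho u}-i\rho u\zeta$. The inner product of this integral with $\Delta$ is $O(\rho^2\kappa u^2)$, by \eqref{eq:taylor} and \eqref{eq:Delta}. Substituting in \eqref{eq:Th} and dropping the part of the integrand that is odd in $u$, we obtain
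\begin{gather*}
\ip{Th(Z)}{\Delta}=E[\Delta\,k(Z)]+O(\rho^2\kappa),\\
k(x)=\frac1\pi\int m(u)\big\{e^{\psi(\rho u)}\sin\rho ux-\rho ux\big\}\frac{du}u .
\end{gather*}
If $m(u)$ is replaced by $e^{-u^2/2}$ and $\psi(\rho u)$ by $\rho^2u^2/2$, then $k$ becomes
\[
k_0(x)=g(x)-\mu\rho x,\qquad g(x)=2\Phi\Big(\frac{\rho x}{\sqrt{1-\rho^2}}\Big)-1,
\]
where $\Phi$ is the standard normal distribution function.

By \eqref{eq:taylor} and \eqref{eq:m}, $|k(x)-k_0(x)|\le C\rho\kappa|x|$. By \eqref{eq:h}, $E|\Delta Z|\le\eta+C\kappa\le C\kappa^{3/4}$. So replacing $k$ by $k_0$ costs $O(\rho\kappa^{7/4})$. Next, $|k_0(x)|\le C\rho^3(|x|+|x|^3)$, so by \eqref{eq:h} replacing $\Delta$ by $D$ costs $O(\rho^3\kappa)$. Finally, $Dg(Z)\le0$, $|g(x)|\ge c_*\rho\min(|x|,1)$ and $E[DZ]=-\eta$. Therefore
\begin{equation}\label{eq:cross}
\ip{Th(Z)}{\Delta}\le-c_*\rho\kappa_1+\mu\rho\eta+C\rho^2\kappa+C\rho\kappa^{7/4}.
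\end{equation}

\emph{Step 6. Conclusion.}
Insert \eqref{eq:w1}, \eqref{eq:Delta}, \eqref{eq:smooth} and \eqref{eq:cross} in \eqref{eq:split}. The terms in $\eta$ cancel, and
\[
S(\rho)\le G(\rho)-\rho\kappa\,\big(c_*-C\sqrt\kappa-C\rho\big).
\]
Since $\kappa\le C\rho$, the bracket is positive when $\rho$ is below an absolute constant. \qed

\subsection{Proof of Theorem \ref{th:gauss}}
For $\rho\le\rho_0$, \eqref{eq:cs} and Lemma \ref{lem:gauss} give $K\le G(\rho)$. For $\rho=1/2$, \eqref{eq:cs} and Lemma \ref{lem:equal} give $K\le1/3=G(1/2)$. Brownian motion attains the bound, as shown in the proof of Lemma \ref{lem:lower}. \qed

\subsection{Proof of Theorem \ref{th:between}}
By \eqref{eq:cs}, a bound on $S(\rho)$ that holds for all $\xi$ and $t$ is a bound on $K$.

Let $\rho\le1/2$. Then $\sum_{n\ge2}w_n\rho^n\le4\rho^2\{S(1/2)-w_1/2\}$. Lemmas \ref{lem:equal} and \ref{lem:gauss} give
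\[
S(\rho)\le w_1(\rho-2\rho^2)+\tfrac43\rho^2\le\tfrac2\pi\rho+\epsilon\rho^2,\qquad\epsilon=\tfrac43-\tfrac4\pi .
\]
Since $G(\rho)\ge\frac2\pi\rho+\frac1{3\pi}\rho^3$, we get
\[
K-G(\rho)\le\max_{x\ge0}\Big(\epsilon x^2-\frac{x^3}{3\pi}\Big)=\tfrac43\pi^2\epsilon^3<0.003 .
\]
The function $S$ is convex, with $S(1/2)\le1/3$ and $S(2/3)\le1/2$. Hence
\begin{equation}\label{eq:chord}
K\le\rho-\tfrac16\qquad(\tfrac12\le\rho\le\tfrac23).
\end{equation}
For equal lengths $J=\rho/(2-\rho)$. Theorem \ref{th:jaccard} covers $\rho\ge2/3$, and the maximum of $\rho-\frac16-\rho/(2-\rho)$ on $[\frac12,\frac23]$ is $\frac{17}6-2\sqrt2<0.005$.

For general lengths only the case $\rho>1/2$, $J<1/2$ remains. There $K\le\min(\rho-\frac16,\frac12)$ by \eqref{eq:chord} and Theorem \ref{th:jaccard}. The function $G$ is increasing, and $G'<1$ on $[\frac12,\frac23]$. So $K-G(\rho)\le\frac12-G(\frac23)<0.036$. \qed

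\subsection{Proof of Theorem \ref{th:poisson}}
Merge the two arrival processes and label each trade by its stock. The labels are independent, with probabilities $p$ and $q$. The spacings are independent exponential variables of rate $\lambda_1+\lambda_2$, and they are independent of the labels.

After a pair, the algorithm reads a run of $N$ equal labels followed by the other label, and it pairs the last two of these trades. Successive runs are independent, and $N$ has the law in the statement. Number the trades so that one pair consists of trades $-1,0$ and the next of trades $N,N+1$. The two return intervals then share $N$ spacings. There is one further spacing at each end, and it belongs to just one of the intervals.

The returns over successive spacings are distributed as unit increments of $(X,Y)$ subordinated by an independent gamma process. By $\mathcal A_3$ this subordinated process is a symmetric L\'evy process. Take two independent paired returns and condition on their labels. By symmetry, the conditional expectation in the definition of Kendall's tau has the form \eqref{eq:tau}, with
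\[
b=N+N',\qquad a+c=4 .
\]
Hence $K_{\rm pair}\le EK(a,b,c)$. For $b\ge4$, Theorem \ref{th:jaccard} gives $K=b/(b+4)$. For $b=2$ and $b=3$ we have $\frac12\le\rho\le\frac23$, and \eqref{eq:chord} gives the following upper bounds on $K-b/(b+4)$:
\[
\begin{array}{c|ccc}
\{a,c\}&\{2,2\}&\{1,3\}&\{0,4\}\\\hline
b=2&0&0.0164&0.0774\\
b=3&0.0048&0.0172&0.0595
\end{array}
\]
Since $P(N=1)=2pq$ and $P(N=2)=pq$, each of the events $b=2$ and $b=3$ has probability $4p^2q^2$. The upper bound follows, because $4(0.0774+0.0595)<0.55$.

For the lower bound, let $X=Y$ be symmetric $\alpha$-stable and condition on all arrival times. By the proof of Lemma \ref{lem:lower}, the conditional expectation tends, as $\alpha\to0$, to the total length of the $b$ shared spacings divided by that of all $b+4$ spacings. By exchangeability this ratio has mean $b/(b+4)$ given the labels. Bounded convergence gives $K_{\rm pair}\ge E[b/(b+4)]$.

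Finally let $p=1/2$. Then $P(b=n)=(n-1)2^{-n}$, and
\[
E\Big[\frac b{b+4}\Big]=1-4\sum_{n\ge1}2^{-n}\Big(1-\frac5{n+4}\Big)=320\log2-\frac{664}3=0.47376\ldots
\]
The label of a run is now a fair coin, independent of the length of the run. The four unshared spacings are assigned by four different runs, so $a$ is binomial$(4,\frac12)$ and independent of $b$. The columns of the table thus have weights $\frac38,\frac12,\frac18$, and each row has probability $\frac14$. The total excess is less than $0.009$, which gives $K_{\rm pair}<0.483$. \qed

\end{document}
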